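\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\alg}[1]{\texttt{#1}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Good}{\mathcal{G}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vf}{\mathbf{f}}
\newcommand{\vd}{\boldsymbol{\delta}}
\newcommand{\ind}{I^{1}_{\epsilon+}}
\newcommand{\ND}{\mathtt{ND}}

\title{A Pigeonhole Analysis of Multi-Objective\\ Simultaneous Optimistic Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimistic tree search can approximate the Pareto front of a black-box problem without knowing how smooth the objectives are. For one such method, \alg{MO-SOO}, Al-Dujaili and Suresh gave a finite-time bound on the additive epsilon indicator. This paper derives that bound from a single application of the pigeonhole principle, with no induction on the depth and no geometry in the objective space. The resulting inequality is also sharper: the factor $1+2C\delta^{-d}$ in the original error term is replaced by~$1$. The original formula relies on two tacit conventions about the depth limit and the iteration counter. We state them, show by example that the formula is false if either is dropped, and give a bound that needs neither. The objective-wise loss bound and the consistency of the algorithm follow from the same count.
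\end{abstract}

\section{Introduction}

When several objectives compete, an optimizer has to return a set of trade-offs. If the objectives can only be sampled, it is natural to ask how far this set can be from the Pareto front after a given amount of work. A standard measure of that distance is the additive epsilon indicator~\cite{zitzler}.

For a single objective, the question was answered by Munos~\cite{munos11,munos14} for his Simultaneous Optimistic Optimization (\alg{SOO}), which repeatedly sweeps a tree of nested cells. His analysis charges each sweep to a near-optimal node, counts such nodes by a packing argument, and proceeds by induction on the depth. Valko, Carpentier and Munos~\cite{valko} carried this scheme over to noisy evaluations. Bartlett, Gabillon and Valko~\cite{bartlett} obtained a simpler analysis by changing the algorithm so that it visits each depth only once.

For several objectives, Al-Dujaili and Suresh~\cite{mosoo} introduced \alg{MO-SOO}. Their main result, \cite[Theorem~2]{mosoo}, bounds its indicator by a constant $\Psi$ of the problem plus an error term. The proof has three stages. It compares the selection rule with an auxiliary objective-wise rule. It then bounds the loss in each objective by induction on the depth. Finally, it estimates how poor a point that is near-optimal in one objective can be in the others, using a nadir point and a worst-case approximation set. A later indicator bound by the same authors~\cite{woo} concerns a different, scalarized algorithm and invokes Munos's theorem. We know of no other proof for \alg{MO-SOO}.

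In this paper, the three stages are replaced by one count. The charging idea and the packing estimate are Munos's. What we add is to apply the charging to whole objective vectors, under weak dominance, and to all depths at once. This shows that the algorithm soon samples a small cell around any prescribed point. That sample is close to the point in \emph{every} objective, so nothing has to be reconstructed from objective-wise losses, and the factor paid for this reconstruction in~\cite{mosoo} disappears. No earlier result is used in the proofs.

Section~\ref{sec:bg} fixes the notation. Section~\ref{sec:alg} describes the algorithm and how its iterations are counted. Section~\ref{sec:conv} contains the proofs, followed by examples that show the counting conventions to be necessary. Section~\ref{sec:end} concludes.

\section{Formal Background}
\label{sec:bg}

This section recalls the problem and the search tree, in the notation of~\cite{mosoo}.

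\subsection{Multi-Objective Optimization}

The task is to minimize $\vf=(f_1,\ldots,f_m):\X\to\mathbb{R}^m$.

\begin{definition}[Dominance]
We write $\vy\preceq\vy'$, and say that $\vy$ weakly dominates $\vy'$, if $y_j\le y'_j$ for all $j$. If also $\vy\ne\vy'$, then $\vy$ dominates $\vy'$. The Pareto front $\Y^*$ consists of the vectors of $\vf(\X)$ that no vector of $\vf(\X)$ dominates.
\end{definition}

As in~\cite{mosoo}, each $f_j$ is assumed to have a global minimizer $\vx_j^*$ with $\vf(\vx_j^*)\in\Y^*$, and one such minimizer is fixed.

\begin{definition}[Indicator~\cite{zitzler} and conflict dimension~\cite{mosoo}]
\label{def:ind}
The unary additive epsilon indicator of a finite non-empty set $A\subseteq\vf(\X)$ is
\[
\ind(A)=\sup_{\vy\in\Y^*}\;\min_{\va\in A}\;\max_{1\le j\le m}(a_j-y_j).
\]
The conflict dimension is $\Psi=\ind(\{\vf(\vx_1^*),\ldots,\vf(\vx_m^*)\})$.
\end{definition}

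\subsection{Optimistic Optimization}

Fix $K\ge2$. At each depth $h\ge0$, the space $\X$ is partitioned into $K^h$ cells $\X_{h,i}$, and each cell is the disjoint union of $K$ cells of the next depth, its children. The node $(h,i)$ stands for the cell $\X_{h,i}$ and has a representative $\vx_{h,i}\in\X_{h,i}$. For a node $u=(h,i)$ we abbreviate $\vf(u)=\vf(\vx_{h,i})$, and we compare nodes by these vectors.

The search maintains a finite tree $\T$ of evaluated nodes, initially the root alone. To \emph{expand} a leaf is to evaluate its children and add them to $\T$. Thus no node is expanded twice, and the cells of the leaves always partition~$\X$.

\section{Optimistic Optimization for Multi-Objective Problems}
\label{sec:alg}

We first describe the algorithm of~\cite{mosoo} and then the way its running time is measured.

\subsection{The \alg{MO-SOO} Algorithm}

For a finite set $A$, let $\ND(A)$ be the set of its non-dominated members. The upper bounds below use only one property of this subset:
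\begin{equation}
\text{every member of $A$ is weakly dominated by a member of $\ND(A)$.}
\label{eq:nd}
\end{equation}
In particular, it does not matter whether one or all of several tied nodes are retained.

The algorithm takes a depth limit $h_{\max}(t)$ with positive integer values, where $t$ is the index of the current iteration. It performs one \emph{sweep} after another. A sweep starts with $\V=\emptyset$ and $g=0$, and repeats the following \emph{iteration} as long as $g\le\min(h_{\max}(t),\operatorname{depth}(\T))$ for the current $t$ and $\T$:
\begin{enumerate}[itemsep=0pt]
\item let $\mathcal{P}$ be the set of leaves of depth $g$;
\item replace $\V$ by $\ND(\mathcal{P}\cup\V)$;
\item expand all the nodes of $\mathcal{P}\cap\V$, and increase $g$ by one.
\end{enumerate}
After $t$ iterations, the output is $\Y_*^t=\ND(\{\vf(u):u\in\T\})$. Its loss in the $j$th objective is $r_j(t)=\min_{\va\in\Y_*^t}a_j-f_j(\vx_j^*)$.

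\subsection{Counting Iterations}

The proof of \cite[Lemma~1]{mosoo} allows $h_{\max}(t)$ iterations for each visit to a given depth $h\le h_{\max}(t)$, from the beginning of the run. This presupposes two conventions.
\begin{enumerate}[label=C\arabic*]
\item\label{c:limit} \textbf{(depth limit)}: In a run of $t$ iterations, the limit $H=h_{\max}(t)$ is in force from the start. In other words, it is set from the budget, as in~\cite{valko}.
\item\label{c:root} \textbf{(root visits)}: After the first sweep there is no leaf at depth $0$, and the empty visits to that depth are not counted. So the first sweep takes at most $H+1$ iterations, and every later one at most $H$.
\end{enumerate}
Section~\ref{sec:ill} shows that the inequality of \cite[Theorem~2]{mosoo} is false if either convention is dropped. We therefore prove it under both (Theorem~\ref{thm:main}), and then give its counterpart for growing limits with every visit counted (Theorem~\ref{thm:any}).

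\section{Convergence Analysis}
\label{sec:conv}

After listing the assumptions, we bound the number of sweeps needed to reach a given cell. The finite-time and asymptotic guarantees are both read off from this bound.

\subsection{Assumptions}

The assumptions are those of~\cite{mosoo} and hold throughout. For each $j$ there are a semi-metric $\ell_j$ on $\X$, a positive non-increasing sequence $\delta_j(h)\to0$, and a constant $s_j>0$ with the following properties.
\begin{enumerate}[label=A\arabic*]
\item\label{a:smooth} \textbf{(smoothness)}: $|f_j(\vx)-f_j(\vx')|\le\ell_j(\vx,\vx')$ for all $\vx,\vx'\in\X$.
\item\label{a:size} \textbf{(cell size)}: $\ell_j(\vx_{h,i},\vx)\le\delta_j(h)$ for all $\vx\in\X_{h,i}$.
\item\label{a:shape} \textbf{(cell shape)}: $\X_{h,i}$ contains the $\ell_j$-ball of radius $s_j\delta_j(h)$ about $\vx_{h,i}$.
\end{enumerate}

\begin{definition}[Near-optimality dimension~\cite{munos11,mosoo}]
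\label{def:dim}
The near-optimality dimension $d_j\ge0$ of $f_j$ is the least exponent for which some $C_j>0$ has the following property. For $0<\epsilon\le\delta_j(0)$, every family of disjoint $\ell_j$-balls of radius $s_j\epsilon$ with centers in $\{\vx:f_j(\vx)\le f_j(\vx_j^*)+\epsilon\}$ has fewer than $C_j\epsilon^{-d_j}$ members.\footnote{In~\cite{mosoo} the exponent is written $d_{s_j}$ and the estimate is required for all $\epsilon>0$. We need neither the larger range nor the minimality of the exponent.}
\end{definition}

We write
\[
\vd(h)=(\delta_1(h),\ldots,\delta_m(h)),\qquad
S(h)=\sum_{k=0}^{h-1}\max_{1\le j\le m}C_j\delta_j(k)^{-d_j}.
\]

\subsection{Finite-Time Performance}

\subsubsection{Bounding the Number of Sweeps}

Call a completed sweep \emph{$h$-deep} if the depth limit was at least $h-1$ throughout it. For $\vx\in\X$, consider the following set of nodes, whether or not they have been evaluated:
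\[
\Good(\vx,h)=\{(k,i):\ k<h,\ \ \vf(\vx_{k,i})\preceq\vf(\vx)+\vd(k)\}.
\]

\begin{lem}
\label{lem:count}
Let $\vx\in\X$ and $h\ge0$. Once the number of $h$-deep sweeps reaches $|\Good(\vx,h)|$, the node of depth $h$ that contains $\vx$ is in $\T$, and the output contains a vector $\va\preceq\vf(\vx)+\vd(h)$.
\end{lem}

\begin{proof}
Let $u_g$ be the node of depth $g$ that contains $\vx$. By \ref{a:smooth} and \ref{a:size},
\begin{equation}
\vf(u_g)\preceq\vf(\vx)+\vd(g).
\label{eq:path}
\end{equation}
Suppose that $u_h\notin\T$ after these sweeps. Then each of them starts with some $u_g$, $g<h$, as a leaf, and therefore visits depth $g$. By~\eqref{eq:nd}, the set $\V$ formed there contains a node $w$ with $\vf(w)\preceq\vf(u_g)$. Nodes are expanded as they enter $\V$, so $w$ is expanded in this sweep, at some depth $k\le g$. Since $\vd(g)\preceq\vd(k)$, inequality~\eqref{eq:path} gives $w\in\Good(\vx,h)$.

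Thus each of the sweeps expands a node of $\Good(\vx,h)$. No node is expanded twice, so together they expand all of $\Good(\vx,h)$. But the leaf that now contains $\vx$ is unexpanded, and it lies in $\Good(\vx,h)$ by~\eqref{eq:path}. This contradiction shows that $u_h\in\T$. The claim about the output follows from~\eqref{eq:nd} and~\eqref{eq:path}.
\end{proof}

\subsubsection{Bounding the Loss and the Additive Epsilon Indicator}

It remains to apply the lemma to the $m$ minimizers. In the next statement, the loss bound in~\eqref{eq:main} is \cite[Theorem~1]{mosoo}, and~\eqref{eq:orig} is \cite[Theorem~2]{mosoo}.

\begin{thm}[Loss and indicator of \alg{MO-SOO}]
\label{thm:main}
Run \alg{MO-SOO} for $t\ge1$ iterations under \ref{c:limit} and \ref{c:root}. Let $h(t)$ be the least integer $k\ge0$ with $h_{\max}(t)\,S(k+1)\ge t$, and put $h=\min(h(t),h_{\max}(t)+1)$. Then
\begin{equation}
r_j(t)\le\delta_j(h)\quad(1\le j\le m),\qquad
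\ind(\Y_*^t)\le\Psi+\max_{1\le l\le m}\delta_l(h).
\label{eq:main}
\end{equation}
In particular,
\begin{equation}
\ind(\Y_*^t)<\Psi+\max_{1\le k,l\le m}\bigl(1+2C_k\delta_k(h)^{-d_k}\bigr)\,\delta_l(h).
\label{eq:orig}
\end{equation}
\end{thm}

\begin{proof}
Put $H=h_{\max}(t)$ and $N=\lfloor S(h)\rfloor$. Since $h\le h(t)$, we have $HS(h)<t$, and so $HN+1\le t$. By \ref{c:root}, at least $N$ sweeps have been completed. By \ref{c:limit} they are $h$-deep, because $h-1\le H$.

Fix $j$. The nodes of depth $k$ in $\Good(\vx_j^*,h)$ satisfy $f_j(\vx_{k,i})\le f_j(\vx_j^*)+\delta_j(k)$. By \ref{a:shape}, the balls of radius $s_j\delta_j(k)$ about their representatives are disjoint. By Definition~\ref{def:dim} there are fewer than $C_j\delta_j(k)^{-d_j}$ such nodes, and summing over $k<h$ gives $|\Good(\vx_j^*,h)|\le N$. Lemma~\ref{lem:count} now provides $\va^j\in\Y_*^t$ with
\[
\va^j\preceq\vf(\vx_j^*)+\vd(h).
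\]
The $j$th coordinate of this inequality is the loss bound.

By Definition~\ref{def:ind}, each $\vy\in\Y^*$ has an index $j$ with $\vf(\vx_j^*)\preceq\vy+\Psi\mathbf{1}$, where $\mathbf{1}=(1,\ldots,1)$. Hence $\va^j\preceq\vy+\Psi\mathbf{1}+\vd(h)$, which gives the indicator bound in~\eqref{eq:main}. Inequality~\eqref{eq:orig} follows because all $C_k$ and $\delta_k(h)$ are positive.
\end{proof}

This completes the proof of the main result. The conventions served only to turn iterations into sweeps, and without them only that step changes.

\begin{thm}[Growing depth limits]
\label{thm:any}
Drop \ref{c:limit} and \ref{c:root}, and let $h_{\max}$ be non-decreasing. Then~\eqref{eq:main} holds for every $h\ge0$ for which some integer $t_0\ge1$ satisfies
\[
h_{\max}(t_0)\ge h-1\quad\text{and}\quad t\ge t_0+(h_{\max}(t)+1)(S(h)+1).
\]
\end{thm}

\begin{proof}
Up to time $t$, any $h_{\max}(t)+1$ consecutive iterations include the start of a sweep. So at least $\lfloor S(h)\rfloor+1$ sweeps start during iterations $t_0+1,\ldots,t$. All but the last are completed and $h$-deep. The last two paragraphs of the previous proof now apply unchanged.
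\end{proof}

\subsection{Asymptotic Performance}

Lemma~\ref{lem:count} applies to every point of $\X$. It therefore also gives the consistency property of \cite[Theorem~3]{mosoo}, where it is tacitly assumed that sweeps end. They do end if, for example, $h_{\max}(t)=o(t)$.

\begin{thm}[Consistency]
If $h_{\max}(t)\to\infty$ and every sweep ends, then every node is eventually evaluated and $\ind(\Y_*^t)\to0$.
\end{thm}

\begin{proof}
Fix $h$. Eventually $K^h$ of the sweeps are $h$-deep, and $|\Good(\vx,h)|<K^h$ for all $\vx$. From then on, Lemma~\ref{lem:count} shows that $\T$ contains every node of depth $h$ and that $0\le\ind(\Y_*^t)\le\max_l\delta_l(h)$. Now let $h\to\infty$.
\end{proof}

\subsection{Illustration}
\label{sec:ill}

We first work out the rates for the usual depth limits, and then show why Theorem~\ref{thm:main} needs its conventions.

\medskip
\textit{Rates.} Let $\delta_j(h)=c_j\gamma^h$ with $0<\gamma<1$, let $h_{\max}(t)=\lfloor t^p\rfloor$ with $0<p<1$, and put $d=\max_jd_j$. For large $t$, Theorem~\ref{thm:any} applies with $t_0=\lceil t/2\rceil$ whenever $h\le(t/2)^p$ and $S(h)\le t^{1-p}/3$. There are two cases.
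\begin{itemize}
\item If $d=0$, then $S(h)=h\max_jC_j$. Hence $\ind(\Y_*^t)\le\Psi+O\bigl(\gamma^{\,c\,t^{\min(p,1-p)}}\bigr)$ for some $c>0$.
\item If $d>0$, then $S(h)=O(\gamma^{-dh})$. Choosing $h$ of order $\log t$, as large as this estimate allows, gives $\ind(\Y_*^t)\le\Psi+O\bigl(t^{-(1-p)/d}\bigr)$.
\end{itemize}
By comparison, the error term in~\eqref{eq:orig} has order $\gamma^{(1-d)h}$, which does not tend to zero when $d\ge1$.

\medskip
\textit{The Counting Conventions.} Take $\X=[0,1)$ and $f_1(x)=f_2(x)=x$. Then $\Psi=0$, and the indicator is the smallest point sampled. Split each cell into $K=7$ equal half-open intervals. Represent the root by $1/20$ and every other cell by its midpoint. Assumptions \ref{a:smooth}--\ref{a:shape} hold for both objectives with
\[
\ell(x,x')=|x-x'|,\qquad s=\tfrac34,\qquad \delta(0)=1,\qquad \delta(h)=\tfrac12\,7^{-h}\quad(h\ge1),
\]
balls being subsets of $\X$. Any two balls of radius $3\epsilon/4$ with centers in $[0,\epsilon]$ meet. So we may take $d_j=0$ and $C_j=5/4$, and this choice is valid for all $\epsilon>0$. Then $S(h)=5h/4$, and~\eqref{eq:orig} asserts that the indicator is less than $\frac72\delta(h)$. The assertion fails in each of the following situations.
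\begin{enumerate}
\item \emph{Without \ref{c:limit}.} Let the limit be $1$ for the first $15$ iterations and $3$ afterwards. At $t=16$, the formula of Theorem~\ref{thm:main} gives $h=4$. However root visits are counted, the tree has depth at most $3$. The indicator is thus at least $\delta(3)=7\delta(4)$.
\item \emph{Without \ref{c:root}.} Let the limit be constantly $1$. At $t=3$ the formula gives $h=2$. The first iteration expands the root. The second expands nothing, because the root dominates its children. The third is an empty visit to depth $0$. The indicator is $1/20$, whereas $\frac72\delta(2)=1/28$.
\item \emph{Without both, for a standard limit.} Let $h_{\max}(t)=\lfloor t^{1/3}\rfloor$. At $t=8$ the formula gives $h=3$. The first eight iterations alternate between depths $0$ and $1$, so the tree has depth at most $2$. The indicator is at least $\delta(2)=7\delta(3)$.
\end{enumerate}

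\section{Conclusion}
\label{sec:end}

The guarantees of \alg{MO-SOO} rest on one fact: until the cell around a given point is reached, each sufficiently deep sweep uses up a node that is nearly as good as that point in all objectives. Counting these nodes at the $m$ minimizers proves the loss and indicator bounds of Al-Dujaili and Suresh, the latter with a smaller error term. Counting them at an arbitrary point proves consistency. As in the original analysis, time is measured in iterations, each of which may expand several nodes, and the bound in terms of the near-optimality dimensions retains the offset $\Psi$.

\begin{thebibliography}{9}

\bibitem{mosoo}
A.~Al-Dujaili and S.~Suresh, \emph{Multi-objective simultaneous optimistic optimization}, arXiv:1612.08412, 2016. All statements about this paper refer to the version of December 2016.

\bibitem{woo}
A.~Al-Dujaili and S.~Suresh, \emph{Revisiting norm optimization for multi-objective black-box problems: a finite-time analysis}, arXiv:1804.11020, 2018.

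\bibitem{bartlett}
P.~L. Bartlett, V.~Gabillon, and M.~Valko, \emph{A simple parameter-free and adaptive approach to optimization under a minimal local smoothness assumption}, in Algorithmic Learning Theory, 2019. arXiv:1810.00997.

\bibitem{munos11}
R.~Munos, \emph{Optimistic optimization of a deterministic function without the knowledge of its smoothness}, in Advances in Neural Information Processing Systems 24, 2011, pp.~783--791.

\bibitem{munos14}
R.~Munos, \emph{From bandits to Monte-Carlo tree search: the optimistic principle applied to optimization and planning}, Foundations and Trends in Machine Learning, 7(1), 2014.

\bibitem{valko}
M.~Valko, A.~Carpentier, and R.~Munos, \emph{Stochastic simultaneous optimistic optimization}, in International Conference on Machine Learning, 2013. arXiv:2604.24537.

\bibitem{zitzler}
E.~Zitzler, L.~Thiele, M.~Laumanns, C.~M. Fonseca, and V.~Grunert da Fonseca, \emph{Performance assessment of multiobjective optimizers: an analysis and review}, IEEE Transactions on Evolutionary Computation, 7 (2003), pp.~117--132.

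\end{thebibliography}

\end{document}
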